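# A Short Proof of Convergence for Scenario Approximations of Robust and Chance-Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorems of Seri and Choirat on scenario approximation of semi-infinite, robust and chance-constrained programs. The setting is finite-dimensional, with closed constraints and a lower semi-continuous objective; random constraints are jointly measurable and sampled along a stationary ergodic sequence. Convergence of optimal values requires feasibility and a boundedness condition. For chance constraints it also requires either a suitably relaxed probability level, or a continuous objective and density of the strictly feasible points. The proof applies the ordinary ergodic theorem to countably many events and uses no theory of variational convergence. The Glivenko–Cantelli and integrability hypotheses of the original theorems turn out to be unnecessary.

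**Keywords** Scenario approximation · Chance constraints · Robust programming · Consistency

## 1 Introduction

A scenario program replaces an infinite or probabilistic constraint by one that involves finitely many scenarios. Seri and Choirat [1] gave conditions, free of convexity, under which its solutions approach those of the original program. Their Theorem 5.1 concerns semi-infinite programs, their Corollary 5.2 robust programs, and their Theorem 5.2, the hardest of the three, chance-constrained programs. The purpose of this paper is to derive all these results from two short lemmas.

For chance constraints, the closest earlier results are those of Wets [2] and of Pagnoncelli, Ahmed and Shapiro [3]. The shortest earlier argument known to us is that of [3, Proposition 2.2], which treats independent samples, a compact decision set, a continuous objective, a Carathéodory constraint function and a fixed probability level. For robust programs, consistency is studied in [4] under convexity and in [5–7] without it. The arguments of [1, 3, 6] all invoke a law of large numbers for epigraphical convergence, such as those of [8–10]. The proof in [1] further uses a characterization of epi-convergence by level sets [11], a limit theorem for solutions of inequalities [12], and a theorem on convergence of minima [13, Theorem 7.33].

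None of these tools is needed here. The results we quote in their place are Birkhoff's theorem for a single event and the measurable projection theorem. The latter serves only to show that certain sets are events.

## 2 Preliminaries

The proof rests on two observations.

- An infeasible point lies in a rational ball that the random constraint set meets with probability below the required level. Counting the scenarios whose constraint set meets this ball eventually excludes the whole ball.
- It is unnecessary to approximate the whole feasible set. For each tolerance, it is enough that one nearly optimal point eventually satisfies the sampled constraint.

The ingredients have precedents. Bounding a sample average over a small ball by a single average goes back to Wald [14], and countable families of balls underlie the scalarization of Korf and Wets [9]. The use of strictly feasible points comes from [3]. Relaxing the level so as to retain a fixed optimal point is an idea of Luedtke and Ahmed [15]. Our contribution is to apply these devices directly to the constraint sets, where they give the full results of [1] in a few lines. In particular, one half of the epigraphical law of large numbers, the construction of a recovery sequence at every point, is never needed, and the other half reduces to comparing one frequency with one number.

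Sections 3 and 4 introduce the programs and their approximations. Section 5 states the results, numbered as in [1], and Sect. 6 gives an example. Section 7 concludes. The proofs are in Appendix A, and the two quoted theorems are stated in Appendix B.

Throughout, $\mathbf X\subseteq\mathbb R^d$ is closed and $h:\mathbf X\to\mathbb R\cup\{+\infty\}$ is lower semi-continuous (lsc). We call $h$ *level-bounded* if $\{h\le t\}$ is bounded for every real $t$. A *rational ball* is an open ball of $\mathbb R^d$ with rational center and radius. We set $\inf\varnothing=+\infty$.

## 3 Description of the Problem

Each scenario $y\in\mathbf Y$ determines a set $\Gamma(y)\subseteq\mathbf X$ of admissible decisions. For an inequality constraint given by $f:\mathbf X\times\mathbf Y\to\mathbb R\cup\{+\infty\}$,
$$\Gamma(y)=\{x\in\mathbf X: f(x,y)\le0\},$$
and this set is closed whenever $f(\cdot,y)$ is lsc. All the programs we consider have the form
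$$\min_{x\in S}h(x),\qquad\text{with value } v:=\inf_S h. \tag{1}$$

In a *semi-infinite program*, $S$ is the intersection of the sets $\Gamma(y)$ over a family of scenarios.

In the stochastic programs, $(\mathbf Y,\mathcal Y,\mathbb P)$ is a probability space and we assume:

**(M)** The set $A=\{(x,y):x\in\Gamma(y)\}$ belongs to $\mathcal B(\mathbf X)\otimes\mathcal Y$, and $\Gamma(y)$ is closed for $\mathbb P$-almost every $y$.

Put $p(x):=\mathbb P\{y:x\in\Gamma(y)\}$. The *chance-constrained program* of level $\alpha\in[0,1]$ has feasible set
$$S=\{x\in\mathbf X:p(x)\ge\alpha\}. \tag{2}$$
The *robust program* is the case $\alpha=1$. Its feasible set is the continuous intersection $\operatorname{Int}(\Gamma)$ of [1, Eq. (3)].

## 4 Approximation Schemes

The scenario programs are
$$\min_{x\in S_n}h(x),\qquad\text{with value } v_n:=\inf_{S_n}h. \tag{3}$$

In the semi-infinite case, we fix scenarios $y_1,y_2,\dots$ and take $S_n=\bigcap_{i\le n}\Gamma(y_i)$.

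In the stochastic case, $(Y_i)_{i\ge1}$ is a stationary ergodic sequence with marginal law $\mathbb P$, for instance an independent sample. For $H\subseteq\mathbf Y$, let $\mathbb P_n(H)$ be the fraction of indices $i\le n$ with $Y_i\in H$. Given real numbers $\alpha_n\to\alpha$, we take
$$p_n(x):=\mathbb P_n\{y:x\in\Gamma(y)\},\qquad S_n=\{x\in\mathbf X:p_n(x)\ge\alpha_n\}. \tag{4}$$
For the robust program we use $\alpha_n=1$, so that $S_n=\bigcap_{i\le n}\Gamma(Y_i)$.

The probability governing the sample is denoted by $\Pr$, and "almost surely" refers to it. Exceptional null sets will not depend on which solutions of (3) are selected.

**Definition 4.1** The approximation (3) of (1) is *consistent* if:

(i) program (3) has a solution for all large $n$, and $v_n\to v$;

(ii) every sequence $(\bar x_n)$ of solutions of (3) is bounded, and all its cluster points solve (1);

(iii) when (1) has a unique solution $\bar x$, every such sequence converges to $\bar x$.

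We shall use the following boundedness condition.

**(B)** Either $h$ is level-bounded, or $\bigcup_{n\ge n_0}S_n$ is bounded for some $n_0$.

## 5 Main Results

### 5.1 Semi-infinite Programming

**Theorem 5.1** *Let every $\Gamma(y_i)$ be closed, and let $S=\bigcap_{i\ge1}\Gamma(y_i)$ and $S_n=\bigcap_{i\le n}\Gamma(y_i)$. Then every cluster point of a sequence of solutions of (3) solves (1). If moreover $v<\infty$ and (B) holds, the approximation is consistent.*

**Remark 5.1** (i) In [1], $h$ is linear, $\bigcap_{y\in\mathbf Y}\Gamma(y)$ is nonempty and $S_n$ is eventually compact. These hypotheses give $v<\infty$ and (B). The variants in [1, Remark 5.1(ii)–(iii)] are covered as well.

(ii) Closedness of $\mathbf X$ serves only to make its bounded, relatively closed subsets compact. When the $S_n$ are nested and one of them is compact, the compactness arguments take place inside that set. In that case $\mathbf X$ may be arbitrary in Theorem 5.1, and any Borel set in Corollary 5.2.

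The next statement identifies the limit program.

**Corollary 5.1** *Let $\mathbf Y$ be a metric space, let $\Gamma(y)=\{x\in\mathbf X:f(x,y)\le0\}$ with $f(x,\cdot)$ lsc for every $x$, and let $\{y_i:i\ge1\}$ be dense in $\mathbf Y$. Then $\bigcap_{i\ge1}\Gamma(y_i)=\bigcap_{y\in\mathbf Y}\Gamma(y)$.*

### 5.2 Robust Programming

**Corollary 5.2** *Assume (M), let $(Y_i)$ be stationary and ergodic, and take $\alpha_n=\alpha=1$ in (2) and (4). Almost surely, every cluster point of a sequence of solutions of (3) solves (1). If moreover $v<\infty$ and (B) holds almost surely, the approximation is almost surely consistent.*

**Remark 5.2** The measurability in (M) is the definition of a random set adopted in [1, Appendix B.4]. The conditions $v<\infty$ and (B) follow from the hypotheses of [1, Corollary 5.2] as in Remark 5.1(i). The integrability of the distance from the origin to $\Gamma(Y_1)$, also assumed there, is not used.

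### 5.3 Chance-Constrained Programming

**Theorem 5.2** *Assume (M), let $(Y_i)$ be stationary and ergodic, let $h$ be level-bounded, and define $S$ and $S_n$ by (2) and (4).*

*(a) Let $\alpha_n\to\alpha$. Almost surely, every cluster point of a sequence of solutions of (3) belongs to $S$, and $\liminf_n v_n\ge v$.*

*(b) If $v<\infty$, there is a nonrandom sequence $\alpha_n^\star\uparrow\alpha$ such that the approximation with $\alpha_n=\alpha_n^\star$ is almost surely consistent.*

*(c) Suppose that $v<\infty$, that $h$ is continuous, and that*
$$S\subseteq\operatorname{cl}\{x\in\mathbf X:p(x)>\alpha\}. \tag{5}$$
*Then, for every sequence $\alpha_n\to\alpha$, and in particular for $\alpha_n=\alpha$, the approximation is almost surely consistent.*

**Remark 5.3** (i) The statement contains [1, Theorem 5.2]. Hypothesis (i) there is (M), hypothesis (ii) makes $h$ continuous and level-bounded, and hypothesis (vi) is (5). Hypothesis (iv) is feasibility, which for finite-valued $h$ means $v<\infty$. We do not need independence, the eventual nonemptiness and compactness of $S_n$ (hypothesis (iii)), or the Glivenko–Cantelli property (hypothesis (v)).

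(ii) Hypothesis (iv) is printed in [1] with $\alpha_n$ in place of $\alpha$. That reading is also covered: if $S$ is empty, part (a) shows that there are no cluster points and that $v_n\to+\infty$.

(iii) Two conventions that we state explicitly are implicit in the proof in [1]. The first is $\alpha_n\to\alpha$, without which (a) fails, as $\alpha_n=0$ shows. The second is that closedness and semi-continuity are understood in $\mathbb R^d$. If only the sets $\Gamma(y)$ are closed, $h$ is given on $\mathbb R^d$ and $\alpha>0$, one can take $\mathbf X=\mathbb R^d$. This changes neither $S$ nor, for large $n$, $S_n$.

(iv) For independent samples, one may take $\alpha_n^\star=\alpha-n^{-1/3}$ in (b). Indeed, Hoeffding's inequality [16] states that $\Pr\{p_n(z)\le p(z)-\delta\}\le e^{-2n\delta^2}$ for $\delta>0$. With $\delta=n^{-1/3}$ these bounds are summable. By the Borel–Cantelli lemma, a fixed $z\in S$ almost surely lies in $S_n$ for all large $n$, which is the property required in the proof of (b).

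## 6 An Example

Let $\mathbf X=\{0\}\cup\{1/k:k\ge1\}$ and $h(x)=-x$. A scenario is a sequence $y=(y^1,y^2,\dots)$ of independent fair bits, and
$$\Gamma(y)=\{0\}\cup\{1/k:y^k=1\}.$$
Condition (M) holds, $p(0)=1$ and $p(1/k)=1/2$. Draw the scenarios independently.

For fixed $n$, the events $\{p_n(1/k)=1\}$, $k\ge1$, are independent and have probability $2^{-n}$. Almost surely, infinitely many of them occur. Hence $\sup_x|p_n(x)-p(x)|=1/2$ for every $n$, and the Glivenko–Cantelli hypothesis fails.

1. Take $\alpha_n=\alpha=3/4$. Then $S=\{0\}$ and (5) holds. Theorem 5.2(c) gives $\bar x_n\to0$ almost surely, although no $\bar x_n$ is feasible for (1).
2. Take $\alpha_n=\alpha=1/2$. Then $S=\mathbf X$, the unique solution is $1$, and (5) fails. Since $n(2p_n(1)-1)$ is a simple random walk, it is almost surely negative infinitely often. At those times $\bar x_n\le1/2$. Thus (5) cannot be omitted from (c).
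3. Keep $\alpha=1/2$ and take $\alpha_n=1/2-n^{-1/3}$. By Remark 5.3(iv), almost surely $\bar x_n=1$ for all large $n$.

## 7 Concluding Remarks

The convergence theorems of [1] reduce to excluding a ball around each infeasible point and retaining one nearly optimal point for each tolerance. In the stochastic programs, the exclusion argument is always the same. The results differ in why the chosen point is retained: it satisfies almost every constraint, or the level has been relaxed, or it is strictly feasible. The argument is qualitative and gives no rate of convergence.

## Appendix A: Proofs

The two observations of Sect. 2 correspond to the following properties.

**(E)** Every $x\in\mathbf X\setminus S$ has a neighborhood that is disjoint from $S_n$ for all large $n$.

**(R)** For every rational $t>v$, some point $z$ with $h(z)<t$ belongs to $S_n$ for all large $n$.

**Lemma A.1** *Let $S\subseteq\mathbf X$, let the sets $S_n\subseteq\mathbf X$ be closed, and assume (E).*

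*(a) If $x_n\in S_n$ for infinitely many $n$, every cluster point of these $x_n$ lies in $S$. Under (B), $\liminf_n v_n\ge v$.*

*(b) Under (R), every cluster point of a sequence of solutions of (3) solves (1).*

*(c) Under (R), (B) and $v<\infty$, the approximation is consistent.*

*Proof* (a) The neighborhood given by (E) contains $x_n$ for only finitely many $n$, which proves the first claim. If $\liminf_n v_n<t<v$, there are points $x_n\in S_n$ with $h(x_n)\le t$ for infinitely many $n$. By (B) they have a cluster point $x$. Then $x\in S$ and, since $h$ is lsc, $h(x)\le t<v$. This is impossible.

(b) Property (R) gives $\limsup_n v_n\le v$. A cluster point $x$ of solutions lies in $S$ by (a), and $h(x)\le\limsup_n v_n\le v$.

(c) The two inequalities just obtained give $v_n\to v$. Fix a rational $t>v$. For large $n$, the closed set $S_n\cap\{h\le t\}$ is nonempty by (R), and by (B) it lies in a bounded set independent of $n$. So (3) has solutions, and they all lie in that bounded set. Their cluster points solve (1) by (b). Finally, a bounded sequence with only one cluster point converges. □

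**Lemma A.2** *Assume (M), let $(Y_i)$ be stationary and ergodic, and define $S$ and $S_n$ by (2) and (4), with $\alpha_n\to\alpha$. Then $S$ is closed. Almost surely, all the $S_n$ are closed and (E) holds.*

*Proof* Almost surely every $\Gamma(Y_i)$ is closed. Then so is $S_n$, which is the union of the sets $\bigcap_{i\in I}\Gamma(Y_i)$ over all $I\subseteq\{1,\dots,n\}$ with $|I|\ge n\alpha_n$ (an empty intersection being $\mathbf X$).

For an open ball $U$, let
$$H(U):=\{y:\Gamma(y)\cap U\ne\varnothing\}.$$
This is the projection on $\mathbf Y$ of $A\cap(U\times\mathbf Y)$, so it is measurable by Theorem B.1. By Theorem B.2, outside a single null set,
$$\mathbb P_n(H(B))\to\mathbb P(H(B))\quad\text{for every rational ball }B. \tag{6}$$
Fix a sample for which (6) holds.

Let $x\in\mathbf X\setminus S$, and let $U_k$ be the open ball with center $x$ and radius $1/k$. The sets $H(U_k)$ decrease to $\{y:x\in\operatorname{cl}\Gamma(y)\}$, which has probability $p(x)<\alpha$ by (M). Choose $k$ with $\mathbb P(H(U_k))<\alpha$, and then a rational ball $B$ with $x\in B\subseteq U_k$.

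For every $z\in B\cap\mathbf X$, we have $\{y:z\in\Gamma(y)\}\subseteq H(B)$. Therefore
$$p(z)\le\mathbb P(H(B))<\alpha,\qquad p_n(z)\le\mathbb P_n(H(B)).$$
The first relation shows that $B$ misses $S$, so $S$ is closed. By (6) and $\alpha_n\to\alpha$, we have $\mathbb P_n(H(B))<\alpha_n$ for all large $n$. The second relation then shows that $B$ misses $S_n$ for those $n$. □

*Proof of Theorem 5.1* If $x\notin S$, then $x\notin\Gamma(y_m)$ for some $m$. The complement of $\Gamma(y_m)$ is open and misses $S_n$ for $n\ge m$, which gives (E). Property (R) holds because $S\subseteq S_n$ for every $n$. Apply Lemma A.1(b)–(c). □

*Proof of Corollary 5.1* For fixed $x$, the set $\{y:f(x,y)\le0\}$ is closed. If it contains every $y_i$, it is therefore all of $\mathbf Y$. The reverse inclusion is immediate. □

*Proof of Corollary 5.2* For each rational $t>v$, choose $z_t\in S$ with $h(z_t)<t$. Since $p(z_t)=1$, almost surely $z_t\in\Gamma(Y_i)$ for all $i$ and all such $t$. This gives (R). Apply Lemma A.2 and Lemma A.1(b)–(c). □

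*Proof of Theorem 5.2* Condition (B) holds because $h$ is level-bounded. Part (a) follows from Lemma A.2 and Lemma A.1(a). For the other two parts, Lemma A.2 and Lemma A.1(c) leave only (R) to be checked.

(b) Since $S$ is closed, $v<\infty$, and $h$ is lsc and level-bounded, (1) has a solution $z$. By Theorem B.2,
$$D_n:=\sup_{m\ge n}|p_m(z)-p(z)|\to0$$
almost surely, hence in probability. As $D_1\le1$, we can choose integers $1=n_1<n_2<\cdots$ with $\Pr\{D_{n_k}>1/k\}\le2^{-k}$. Put
$$\alpha_n^\star:=\alpha-1/k\qquad\text{for } n_k\le n<n_{k+1}.$$
Then $\alpha_n^\star\uparrow\alpha$. By the Borel–Cantelli lemma, almost surely $D_{n_k}\le1/k$ for all large $k$. For these $k$ and $n_k\le n<n_{k+1}$, we get $p_n(z)\ge p(z)-1/k\ge\alpha_n^\star$. Thus $z\in S_n$ for all large $n$, and (R) holds with this one point.

(c) Let $t>v$ be rational. The set $\{h<t\}$ is open in $\mathbf X$ and meets $S$. By (5), it contains a point $z_t$ with $p(z_t)>\alpha$. By Theorem B.2, almost surely $p_n(z_t)\to p(z_t)$ for all these countably many $t$. Since $\alpha_n\to\alpha$, each $z_t$ lies in $S_n$ for all large $n$. This is (R). □

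## Appendix B: Some Mathematical Concepts

### B.1 Measurable Projection

We write $\mathbb P$ also for the completion of the measure $\mathbb P$.

**Theorem B.1** ([17, Theorem III.23]) *If $C\in\mathcal B(\mathbb R^d)\otimes\mathcal Y$, then $\{y:(x,y)\in C\text{ for some }x\}$ belongs to the $\mathbb P$-completion of $\mathcal Y$.*

### B.2 Ergodic Frequencies

A sequence $(Y_i)$ is *stationary* if its law is unchanged by the shift of indices. It is *ergodic* if every shift-invariant measurable set of sequences has probability $0$ or $1$.

**Theorem B.2** (Birkhoff; see [18, Chap. 6]) *If $(Y_i)$ is stationary and ergodic with marginal law $\mathbb P$, then $\mathbb P_n(H)\to\mathbb P(H)$ almost surely, for each $H\in\mathcal Y$.*

The same holds for $H$ in the completion of $\mathcal Y$. Such a set agrees with a member of $\mathcal Y$ outside a null set, and almost surely no $Y_i$ falls in that null set. For independent samples, Theorem B.2 is the strong law of large numbers for coin tossing.
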